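\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ad}{\operatorname{ad}}

\title{When Synchronization Implies Cycle Consistency:\\
Identifying Transport Maps from Their Interpolant Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the time marginals of a straight-line interpolant determine the transport map that generates it. In dimension $d\ge2$ they need not, because a hyperboloid carries two families of lines. For smooth maps of at most linear growth and a smooth positive source density, we prove that every failure is algebraic: near any point where two maps with the same marginals differ, the density is an algebraic function along some algebraic curve. No gradient or monotonicity assumption is made, and the result extends to trajectories that are polynomial in time. In particular, for a finite Gaussian mixture with common covariance, all piecewise smooth maps of at most linear growth are identifiable if and only if the centers span an affine space of dimension at least $d-1$. For a generic smooth source density on a compact convex set, we prove that Lipschitz, piecewise smooth forward and backward maps have synchronized interpolants exactly when they match the endpoints and are cycle consistent. Neither map is assumed injective. Further results give a weighted H\"older stability estimate under bounds on finitely many derivatives, and classify the planar failures for smooth Lipschitz maps and smooth, positive, nowhere algebraic densities.
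\end{abstract}

\tableofcontents

\section{Introduction}

Many learning problems provide distributions but no correspondences between their samples. This is the case in unpaired translation~\cite{zhu}, in flow-based generative modeling~\cite{lipman,liu}, and in the inference of cell trajectories from snapshots~\cite{weinreb,lavenant}. Two endpoint distributions leave the transport map largely undetermined. Even a whole curve of distributions determines the mass flux only up to a divergence-free field. The usual remedy is to assume that the velocity is a gradient.

The CyclOT framework of Xu et al.~\cite{cyclot} points to another source of information. It learns a forward map $f$ and a backward map $g$, each of which moves particles along straight lines. Xu et al.\ observe that endpoint matching and cycle consistency make the two interpolants \emph{synchronized}: their laws agree at every time. They also suggest that such intermediate agreement could identify transport structure. Their objective and their recovery theorem, however, use a cycle penalty, and leave open what synchronization itself implies. Can agreement of distributions force the pointwise identity $g\circ f=\Id$? More basically, do the laws of $(1-t)X+tf(X)$ determine $f$?

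In one dimension, for compactly supported laws, the Cram\'er--Wold theorem gives a positive answer. In the plane there is a counterexample. If $X$ is standard Gaussian and $\mathsf R$ is a quarter turn, then $X+t\mathsf RX$ and $X-t\mathsf RX$ have the same law for all $t$. Over each circle centered at the origin, the two families of trajectories are the two rulings of a hyperboloid. We show that algebraic structure of this kind is unavoidable for smooth maps, and that it can be excluded by examining the source density alone.

\subsection{Our contributions}

Throughout, the source density is smooth and positive on an open set carrying all its mass, and maps have at most linear growth.

\begin{enumerate}[leftmargin=*]
\item \textbf{Every smooth ambiguity is algebraic.}
If two smooth flows with polynomial trajectories differ but have the same marginals, then the source density is algebraic along an algebraic curve of bounded degree. This yields an explicit identifiability criterion, which is sharp for Gaussian mixtures with common covariance. See Section~\ref{sec:identification}.

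\item \textbf{Synchronization generically implies cycle consistency.}
On a compact convex set, suppose that the source density satisfies no algebraic differential equation on any open set. Then every synchronized pair of Lipschitz, piecewise smooth maps has zero cycle loss. Neither map is assumed generic or injective. See Section~\ref{subsec:cycle}.

\item \textbf{H\"older stability.}
Under bounds on finitely many derivatives, a power of the Wasserstein distance between two interpolants bounds the pointwise distance between the maps. The estimate carries a weight that is nonzero almost everywhere for almost every random perturbation of the source. See Section~\ref{subsec:stability}.

\item \textbf{A classification in the plane.}
For smooth Lipschitz maps and a nowhere algebraic density on $\R^2$, every ambiguity comes from exchanging two rulings over a family of ellipses. See Section~\ref{sec:plane}.
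\end{enumerate}

\subsection{Related work}

\paragraph{Inverse Flow Matching.}
Korotin and Pammer~\cite{kp} posed the problem of recovering a coupling from its flow-matching data, and proved uniqueness in dimension one and among Gaussian couplings. The recent preprint~\cite{when} treats positive densities, Gaussian couplings and finite targets, and shows that distinct couplings can share both their marginals and their velocity field. For a smooth deterministic coupling, the initial velocity would reveal the map at once. Here only the marginals are observed.

\paragraph{Dynamics from Snapshots.}
The divergence-free ambiguity is discussed in~\cite{weinreb}. Recovery under a gradient drift is proved in~\cite{lavenant}, and non-gradient drifts are studied in~\cite{nm}. Botvinick-Greenhouse and Yang~\cite{by} recover a map from its action on several different densities. We use a single source density. Finitely many particles in straight-line motion can be recovered from snapshots under nondegeneracy conditions~\cite{alberti,holler}, but those arguments rely on sparsity. The equivalence of the two rulings of a hyperboloid goes back to \'Asgeirsson's mean value theorem, as interpreted by John~\cite{john}.

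\paragraph{Algebraicity and Jet Counting.}
Deducing algebraicity from a bound on orders of vanishing is a standard method; see Bost~\cite{bost}. Sharipov and Sukhov~\cite{ss} prove separate algebraicity along algebraic families of curves, whereas our families are only smooth. Antonelli and Le Donne~\cite{ald} study functions that are polynomial along generating left-invariant fields on Lie groups. We need a vanishing bound that is linear in the degree and holds for arbitrary smooth bracket-generating fields. Its proof adapts a conjugation argument familiar from integrable modules~\cite[Ch.~3]{kac}. The jet count in Section~\ref{sec:generic} follows an idea of Hilbert, developed by Ostrowski~\cite{ostrowski}, and resembles the classical rank bounds for webs.

\subsection{Organization}

Section~\ref{sec:setup} fixes notation and describes the basic counterexample. Section~\ref{sec:identification} proves the algebraicity theorem and its consequences. Section~\ref{sec:generic} treats non-injective pairs and stability. Section~\ref{sec:plane} classifies the planar exceptions, and Section~\ref{sec:takeaway} lists what remains open. One algebraic lemma is proved in Appendix~\ref{app:words}.

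\section{Problem Setup \& Notation}
\label{sec:setup}

Let $d\ge2$, and let $\mu_0$ be a probability measure concentrated on an open set $\Omega\subset\R^d$, where it has a smooth positive density $\rho_0$. Smooth means $C^\infty$. A Borel map is \emph{piecewise smooth} if it is smooth on an open subset of $\Omega$ of full Lebesgue measure. This includes feed-forward networks with piecewise analytic activations such as ReLU. A map $v$ has \emph{linear growth} if $\|v(x)\|\le C(1+\|x\|)$ for some $C$.

\subsection{Interpolants \& synchronization}

Let $\mu_1$ be a second probability measure. Following~\cite{cyclot}, put
\[
F_t^f(x)=(1-t)x+tf(x),\qquad G_t^g(y)=(1-t)g(y)+ty,
\]
and $\mu_t^f=(F_t^f)_\#\mu_0$, $\nu_t^g=(G_t^g)_\#\mu_1$. The pair $(f,g)$ is \emph{synchronized} if $\mu_t^f=\nu_t^g$ for all $t\in[0,1]$. Its cycle loss is
\[
\mathcal C(f,g)=\int\|g(f(x))-x\|^2\,d\mu_0(x)+\int\|f(g(y))-y\|^2\,d\mu_1(y).
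\]
Since $G_t^g\circ f=F_t^f$ wherever $g\circ f=\Id$, one has~\cite[Section~3.1]{cyclot}
\begin{equation}\label{eq:easy}
f_\#\mu_0=\mu_1\ \text{ and }\ \mathcal C(f,g)=0
\quad\Longrightarrow\quad (f,g)\text{ is synchronized}.
\end{equation}

\subsection{Polynomial flows \& their densities}

A \emph{polynomial flow} of degree at most $m\ge1$ is a family of maps
\[
X_t(x)=x+\sum_{j=1}^m t^jv_j(x)
\]
whose coefficients $v_j$ are Borel and have linear growth. The interpolant $F_t^f$ is the case $m=1$, $v_1=f-\Id$. Regularity of a flow always refers to its coefficients.

Suppose that $X$ is smooth near $x_0\in\Omega$. For a small ball $B$ centered at $x_0$ and small $\tau>0$, the map $\Phi(t,x)=(t,X_t(x))$ is a diffeomorphism from $(-\tau,\tau)\times B$ onto its image. We have $\|X_t(x)-x\|\le Ct(1+\|x-x_0\|)$ for $0\le t\le1$. Hence, for a short time, no particle starting outside $B$ reaches the concentric ball of half the radius. Near $(0,x_0)$ and for $t\ge0$, the measure $(X_t)_\#\mu_0$ therefore has a smooth positive density $\rho(t,z)$, and $Q=1/\rho$ satisfies
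\begin{equation}\label{eq:jacobian}
Q(t,X_t(x))=\frac{\det DX_t(x)}{\rho_0(x)}.
\end{equation}
The right-hand side is a polynomial in $t$ of degree at most $dm$.

\subsection{The doubly ruled example}
\label{subsec:example}

Let $d=2$ and $e(\theta)=(\cos\theta,\sin\theta)$. An \emph{elliptic annulus} for $\mu_0$ is a smooth embedding
\[
x(h,\theta)=c(h)+E(h)e(\theta)\in\Omega,\qquad (h,\theta)\in I\times\R/2\pi\mathbb Z,
\]
in whose coordinates $\mu_0$ has the form $p(h)\,dh\,d\theta$. Here $I$ is an open interval and $E(h)$ is an invertible matrix. Gaussian and uniform distributions have such annuli.

Given a nonzero $\chi\in C_c^\infty(I)$, define $f_\pm=x\pm\chi(h)\,\partial_\theta x$ on the annulus and $f_\pm=\Id$ elsewhere. Then
\[
F_t^{f_\pm}(x(h,\theta))=c(h)+\sqrt{1+t^2\chi(h)^2}\;E(h)\,e\bigl(\theta\pm\arctan(t\chi(h))\bigr).
\]
Since $\theta$ is uniform given $h$, we get $\mu_t^{f_+}=\mu_t^{f_-}$ for all $t$. After $\chi$ is multiplied by a small constant, both maps are diffeomorphisms. With $\mu_1=(f_+)_\#\mu_0$, the pair $(f_+,f_-^{-1})$ is then synchronized and has positive cycle loss. A converse to \eqref{eq:easy} thus needs a hypothesis on the marginals.

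\section{Identification of Flows from Their Marginals}
\label{sec:identification}

The proof has three parts. By \eqref{eq:jacobian}, two flows with the same density produce functions that are polynomial along both families of trajectories. A vanishing estimate shows that there are few such functions on a leaf generated by the two families. A dimension count then forces algebraic relations between position and density.

\subsection{Algebraic ingredients}

\subsubsection{Words in two generators}

Let $U$ be the free associative real algebra on $a_1,a_2$, modulo the two-sided ideal generated by the iterated commutators of length $r+1$ in these letters. A letter counts as a commutator of length one. Write $U_k$ for the span of the words of length $k$.

\begin{lemma}[Reduction of long words]\label{lem:words}
For every $r\ge1$ there is an integer $C_r$ such that
\[
U_k\subset Ua_1^\ell+Ua_2^\ell\qquad\text{for all }\ell\ge1\text{ and }k>C_r\ell .
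\]
\end{lemma}

The proof is in Appendix~\ref{app:words}. What matters below is that the threshold is linear in $\ell$.

\subsubsection{Vanishing orders \& algebraic relations}

In the next two statements, $M$ is a smooth $n$-manifold. It carries smooth vector fields $L_1,L_2$ whose iterated brackets of length at most $r$ span every tangent space.

\begin{lemma}[Vanishing estimate]\label{lem:vanishing}
Let $H\in C^\infty(M)$ satisfy $L_1^\ell H=L_2^\ell H=0$. If all derivatives of $H$ of order at most $C_r\ell$ vanish at $p\in M$, then all derivatives of $H$ vanish at $p$.
\end{lemma}

\begin{proof}
Work in a chart near $p$. Let $\mathcal D_k$ consist of the linear combinations, with smooth coefficients, of words of length at most $k$ in $L_1,L_2$. The Leibniz rule gives $\mathcal D_i\mathcal D_j\subset\mathcal D_{i+j}$. By the spanning assumption, every smooth vector field belongs to $\mathcal D_r$. In particular, every bracket of length $r+1$ does.

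We show by induction on $k$ that $(WH)(p)=0$ for all $W\in\mathcal D_k$. This holds for $k\le C_r\ell$ by hypothesis. For larger $k$, Lemma~\ref{lem:words} writes each word of length $k$ as a linear combination of two kinds of terms. The first are words ending in $L_1^\ell$ or $L_2^\ell$, which annihilate $H$. The second are products $W_1KW_2$ of total length $k$, where $K$ is a bracket of length $r+1$. These belong to $\mathcal D_{k-1}$, which completes the induction. Finally, a coordinate derivative of order $j$ belongs to $\mathcal D_{rj}$.
\end{proof}

\begin{proposition}[Algebraic dependence]\label{prop:dependence}
For every integer $\delta\ge1$ there is $D=D(n,r,\delta)$ with the following property. Let $H=(H_0,\dots,H_n)$ be smooth on $M$, with $L_i^{\delta+1}H_j=0$ for all $i,j$. Then every nonempty open subset of $M$ contains a nonempty open set on which $P(H)=0$ for some nonzero polynomial $P$ of degree at most $D$.
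\end{proposition}

\begin{proof}
If $\deg P\le D$, then $L_i^{\delta D+1}P(H)=0$. Put $k=C_r(\delta D+1)$, and choose $D$ so large that
\[
\binom{D+n+1}{n+1}>\binom{k+n}{n}.
\]
This is possible because the two sides grow like $D^{n+1}$ and $D^n$.

Fix a chart in the given open set. Let $V_p$ be the space of polynomials $P$ of degree at most $D$ such that $\partial^\beta[P(H)](p)=0$ for all $|\beta|\le k$. It is nonzero by the choice of $D$. Near a point where its dimension is minimal, that dimension is constant. Thus $p\mapsto V_p$ is a smooth vector bundle over some ball.

Let $p\mapsto P_p$ be a smooth section. Differentiating its defining equations with respect to $p_i$ gives
\[
\partial^\beta\bigl[(\partial_{p_i}P_p)(H)\bigr](p)=-\partial_i\partial^\beta\bigl[P_p(H)\bigr](p),\qquad|\beta|\le k,
\]
where the polynomials inside the brackets are held fixed. The right-hand side vanishes by Lemma~\ref{lem:vanishing}. Hence derivatives of sections are again sections.

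For the orthogonal projector $\Pi$ onto $V_p$, this says that $\partial_i\Pi=\Pi\,\partial_i\Pi$. By symmetry, $\partial_i\Pi=\Pi(\partial_i\Pi)\Pi$, which is zero because $\Pi^2=\Pi$. So $V_p$ is constant on the ball, and any nonzero $P$ in it satisfies $P(H)=0$ there.
\end{proof}

\subsection{Recovery of the flow}

\begin{definition}
An \emph{algebraic arc} of $\rho_0$ is a smooth curve $s\mapsto\gamma(s)\in\Omega$ on an open interval, parametrized by one of its coordinates, such that each of the functions
\[
\gamma_1,\ \dots,\ \gamma_d,\ 1/(\rho_0\circ\gamma)
\]
satisfies a nonzero polynomial equation $P(s,\cdot)=0$. The arc has degree at most $D$ if all these polynomials do. The density is \emph{arc-free} if some dense open subset of $\Omega$ contains no algebraic arc.
\end{definition}

\begin{theorem}[Ambiguity forces algebraicity]\label{thm:main}
For all $d,m$ there is $D=D(d,m)$ with the following property. Let $X,\widetilde X$ be polynomial flows of degree at most $m$ such that, for some $\varepsilon>0$,
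\[
(X_t)_\#\mu_0=(\widetilde X_t)_\#\mu_0,\qquad 0\le t\le\varepsilon.
\]
Suppose that their trajectories from a point $x_0\in\Omega$ differ, and that one of the following holds near $x_0$:
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item both flows are smooth;
\item $\rho_0$ and $X$ are real analytic, and $\widetilde X$ is Lipschitz.
\end{enumerate}
Then every neighborhood of $x_0$ contains an algebraic arc of $\rho_0$ of degree at most $D$.

Consequently, if $\rho_0$ is arc-free, two piecewise smooth polynomial flows with the same marginals on $[0,\varepsilon]$ have the same trajectories $\mu_0$-almost everywhere.
\end{theorem}

\begin{proof}
Steps 1--3 treat case (a), and Step 4 treats case (b). The ball $B$ around $x_0$ may be taken arbitrarily small.

\paragraph{Step 1: Two fields in space-time.}
Let $\Phi(t,x)=(t,X_t(x))$ and $\widetilde\Phi(t,x)=(t,\widetilde X_t(x))$. On a small neighborhood $O$ of $(0,x_0)$, define
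\[
L_1=\Phi_*\partial_t,\qquad L_2=\widetilde\Phi_*\partial_t.
\]
On $O_+=O\cap\{t>0\}$ the two flows have the same reciprocal density $Q$. By \eqref{eq:jacobian},
\begin{equation}\label{eq:double}
L_1^{dm+1}H=L_2^{dm+1}H=0\quad\text{on }O_+,\qquad H\in\{t,z_1,\dots,z_d,Q\}.
\end{equation}
The two trajectories from $x_0$ are distinct polynomials, so they differ at arbitrarily small positive times. By uniqueness for ordinary differential equations, $L_1\ne L_2$ on a nonempty open subset of $O_+$. There the fields are linearly independent, since $L_1t=L_2t=1$.

\paragraph{Step 2: Algebraic relations on a leaf.}
Let $\Delta_j$ be the pointwise span of the brackets of length at most $j$. Shrink the open set just found until $\Delta_1,\dots,\Delta_{d+1}$ all have constant rank. These $d+1$ ranks are nondecreasing and lie in $\{2,\dots,d+1\}$. Hence $\Delta_r=\Delta_{r+1}$ for some $r\le d$.

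The distribution $\Delta_r$ is preserved by bracketing with $L_1$ and $L_2$. By the Jacobi identity it is preserved by bracketing with their iterated brackets, so it is involutive. Let $M$ be a local integral manifold. It has dimension $n\in\{2,\dots,d+1\}$, and the restrictions of $L_1,L_2$ satisfy the spanning assumption of Proposition~\ref{prop:dependence}.

Apply that proposition with $\delta=dm$, successively to each choice of $n+1$ of the functions $t,z_1,\dots,z_d,Q$. We obtain a nonempty open set $M_0\subset M$ on which every such choice satisfies a nonzero polynomial relation of degree at most $D(d,m)$. Since $t>0$ on $M_0$, we may assume that none of these polynomials is divisible by $t$.

\paragraph{Step 3: Return to time zero.}
Choose a value $t_*$ taken by $t$ on $M_0$, and set
\[
S=\{x\in B:\Phi(t_*,x)\in M_0\}.
\]
Because $L_1t=1$, this is a submanifold of dimension $n-1\ge1$. For $x\in S$, the trajectory $\Phi(t,x)$ stays in $M_0$ for $t$ near $t_*$. Along this trajectory, each relation from Step 2 is a polynomial identity in $t$, by \eqref{eq:jacobian}. It therefore holds at $t=0$ as well.

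A piece of $S$ is a graph over $n-1$ of the coordinates, which we denote by $x_I$. Let $H$ be any other coordinate, or $1/\rho_0$. Take the relation between $t$, $z_I$ and the corresponding space-time function, and set $t=0$. This gives a nonzero polynomial $P_H$ with
\begin{equation}\label{eq:relation}
P_H(x_I,H(x))=0\qquad\text{for }x\in S.
\end{equation}
Freeze all but one of the coordinates $x_I$, at values for which none of the finitely many $P_H$ becomes the zero polynomial. The resulting curve in $S\subset B$ is an algebraic arc of degree at most $D$.

\paragraph{Step 4: A Lipschitz competitor.}
In case (b), formula \eqref{eq:jacobian} for $X$ defines $Q$ as an analytic function on a full neighborhood of $(0,x_0)$. Shrink $B$ so that the two tuples of coefficients differ at every point of $B$. For small $t\ge0$, the map $\widetilde X_t$ is bi-Lipschitz on $B$ with positive Jacobian. The change-of-variables formula gives \eqref{eq:jacobian} for $\widetilde X$, with the same $Q$, at almost every $x$ near $x_0$. This holds first for small rational $t\ge0$, and then for all small $t\ge0$ by continuity.

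Let $\Sigma$ consist of the pairs $(x,w)\in B\times\R^{dm}$ with $w\ne(v_1(x),\dots,v_m(x))$ for which all Taylor coefficients of order greater than $dm$ of
\[
t\longmapsto Q\Bigl(t,\;x+\sum_{j=1}^m t^jw_j\Bigr)
\]
vanish at $t=0$. This is a common zero set of analytic functions in an open set, hence a countable union of analytic submanifolds. Its projection to $B$ has positive measure. By Sard's theorem, the projection is a submersion at some point of one of these submanifolds. So it has an analytic section near some $x_1\in B$.

Replace $x_0$ by $x_1$, and $\widetilde X$ by the local flow whose coefficients are given by this section. Then \eqref{eq:double} holds by analyticity, and the trajectories from $x_1$ differ. The rest of the argument in Steps 1--3 used only these two facts, so it applies again.

\paragraph{Step 5: Uniqueness.}
Inside the open set where both flows are smooth, the set where their coefficients differ is open. If it were nonempty, it would meet the dense open set that contains no algebraic arc. This would contradict case (a).
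\end{proof}

\subsection{Gaussian mixtures \& smooth forward--backward pairs}

\begin{corollary}[A sharp criterion for mixtures]\label{cor:mixtures}
\leavevmode
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item Let $\rho_0=\sum_{i=1}^Kc_ie^{-\psi_i}$ on $\Omega$, with $c_i>0$ and real polynomials $\psi_i$. If the gradients $\nabla\psi_i$ span $\R^d$ at some point, then $\rho_0$ is arc-free.
\item Let $\mu_0=\sum_{i=1}^Kc_i\,\mathcal N(b_i,A)$, with $c_i>0$ and $A$ positive definite. The marginals $(\mu_t^f)_{t\in[0,1]}$ determine every piecewise smooth map $f$ of linear growth, within that class and up to null sets, if and only if
\[
\dim\operatorname{aff}\{b_1,\dots,b_K\}\ge d-1.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
We use a classical fact (cf.~\cite{ax}): if algebraic functions $u_i$ of one variable are distinct modulo constants, then the $e^{u_i}$ are linearly independent over the algebraic functions. To see this, normalize a shortest relation so that one term equals $1$, and differentiate. By minimality, every other term $\alpha e^{u}$ is constant, where $\alpha\ne0$ and $u$ are algebraic and $u$ is nonconstant. Then $du=-d\alpha/\alpha$ on a compact Riemann surface. This is impossible, since the left side has a pole of order at least two and the right side has only simple poles.

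(i) The gradients span $\R^d$ on a dense open set. Suppose that this set contains an algebraic arc $\gamma$. On a subinterval, $\gamma$ and $\rho_0\circ\gamma$ are analytic algebraic functions. In the identity $\sum_i c_ie^{-\psi_i\circ\gamma}=\rho_0\circ\gamma$, collect the terms whose exponents differ by constants. Each group has a positive coefficient, so the fact above forces every $\psi_i\circ\gamma$ to be constant. Then $\gamma'\ne0$ is orthogonal to every $\nabla\psi_i$, a contradiction.

(ii) After an affine change of variables, $A$ is the identity and $\nabla\psi_i=x-b_i$. If the affine hull has dimension at least $d-1$, these vectors span $\R^d$ for some $x$. Then (i) and Theorem~\ref{thm:main} apply.

Otherwise we may assume that the first two coordinates of every center vanish. Let $\mathsf Rx=(-x_2,x_1,0,\dots,0)$. The map $(\Id-t\mathsf R)^{-1}(\Id+t\mathsf R)$ is a rotation preserving $\mu_0$. Hence $\Id+\mathsf R$ and $\Id-\mathsf R$ have the same interpolant marginals.
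\end{proof}

In particular, a finite data set containing $d$ affinely independent points becomes arc-free after Gaussian smoothing at any noise level. In the next statement it suffices that the data distribution be arc-free, so the other endpoint may be a standard Gaussian.

\begin{corollary}[Smooth synchronized pairs]\label{cor:smooth}
Let $\mu_0,\mu_1$ have smooth positive densities on $\R^d$, at least one of which is arc-free. Let $f,g:\R^d\to\R^d$ be smooth, with $\|f(x)\|$ and $\|g(x)\|$ between $c\|x\|-C$ and $C(1+\|x\|)$ for some $c,C>0$. If $(f,g)$ is synchronized, then $g=f^{-1}$.
\end{corollary}

\begin{proof}
Reversing time if necessary, assume that $\rho_0$ is arc-free. Synchronization at $t=0$ gives $g_\#\mu_1=\mu_0$. If $Dg(y)$ were singular, then $g(B(y,s))$ would have volume $o(s^d)$ and $\mu_0$-measure at least $\mu_1(B(y,s))\ge c's^d$. This is impossible because $\rho_0$ is locally bounded.

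Thus $g$ is a proper local diffeomorphism of $\R^d$, and hence a diffeomorphism. Its inverse has linear growth and satisfies $\mu_t^{g^{-1}}=\nu_t^g=\mu_t^f$. Theorem~\ref{thm:main} gives $f=g^{-1}$.
\end{proof}

The competing coupling in Theorem~\ref{thm:main} cannot be allowed to be randomized. Take $d=2$ and $\mu_0=\sum_i c_i\,\mathcal N(b_i,\Id)$, and give a particle $x$ from component $i$ the velocity $\mathsf Rb_i-\mathsf R(x-b_i)$. Component by component, this has the same marginals as the velocity field $\mathsf Rx$. A non-injective backward map also places several velocities over one source point. We therefore treat that case with a different hypothesis and a different argument.

\section{Non-Injective Pairs \& Quantitative Stability}
\label{sec:generic}

We use three facts about semialgebraic sets~\cite{bcr}.
\begin{itemize}[leftmargin=*]
\item Every semialgebraic set is a finite union of smooth submanifolds.
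\item The projection of a set defined by finitely many sign conditions on integer polynomials is a finite union of such sets (Tarski--Seidenberg).
\item Let $\Lambda,\Psi\ge0$ be continuous semialgebraic functions on a compact semialgebraic set, with $\Lambda=0$ wherever $\Psi=0$. Then $\Lambda\le C\Psi^{\kappa}$ for some $C,\kappa>0$ (\L ojasiewicz).
\end{itemize}

\subsection{A differential equation for ambiguous densities}

Write $j^k$ for the collection of derivatives of order at most $k$ at the origin. For a polynomial $P$ in these derivatives, $P[\rho_0](x)$ denotes its value on the derivatives of $\rho_0$ at $x$.

Let $\sigma$ be a smooth real function of any sign, and $v$ a smooth vector field, both defined near $0\in\R^d$. Define the transported density $\rho[\sigma,v]$ near $(0,0)$ by
\begin{equation}\label{eq:sheet}
\rho[\sigma,v](t,x+tv(x))=\frac{\sigma(x)}{J(t,x)},\qquad J=\det(\Id+tDv).
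\end{equation}
Differentiating $\int\varphi(x+tv(x))\sigma(x)\,dx$ in $t$, for test functions $\varphi$, gives
\begin{equation}\label{eq:jets}
\partial_t^a\rho[\sigma,v](0,\cdot)=(-1)^a\sum_{i_1,\dots,i_a}\partial_{i_1}\cdots\partial_{i_a}\bigl(\sigma\,v^{i_1}\cdots v^{i_a}\bigr).
\end{equation}
Thus every entry of $j^k\rho[\sigma,v]$ is a homogeneous integer polynomial in $(j^k\sigma,j^kv)$.

\begin{proposition}[Cancellation between distinct streams]\label{prop:jets}
Let $N\ge1$ and $k=k_N:=dN(N+1)(2d+1)^2$. There is a nonzero homogeneous integer polynomial $P_N$, depending only on $d$ and $N$, such that whenever $v_0(0),\dots,v_N(0)$ are pairwise distinct,
\[
j^k\sum_{i=0}^N\rho[\sigma_i,v_i]=0\quad\Longrightarrow\quad P_N(j^k\sigma_0)=0.
\]
\end{proposition}

\begin{proof}
By \eqref{eq:jets}, we may take all $\sigma_i,v_i$ to be polynomials of degree at most $k$. The tuples satisfying the hypotheses form a semialgebraic set $Z$. Decompose $Z$ into smooth submanifolds. We bound the rank of the projection $(\sigma_i,v_i)_i\mapsto j^k\sigma_0$ on each of them. Put $q=2d+1$.

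\paragraph{Step 1: The linearized densities.}
Let $(\dot\sigma_i,\dot v_i)_i$ be a tangent vector, and let $\eta_i$ be the corresponding variation of $\rho[\sigma_i,v_i]$. Then
\begin{equation}\label{eq:tangent}
j^k\sum_i\eta_i=0,\qquad \eta_0(0,\cdot)=\dot\sigma_0.
\end{equation}
Drop the index, and write $\Phi(t,x)=(t,x+tv(x))$. Differentiate \eqref{eq:sheet} along the tangent vector, and eliminate $\nabla\rho$ by differentiating \eqref{eq:sheet} in $x$. The result is
\[
J^3\,(\eta\circ\Phi)=J^2\dot\sigma-\sigma J\dot J-t\,\dot v\cdot\operatorname{cof}(\Id+tDv)\,(J\nabla\sigma-\sigma\nabla J),
\]
where $\dot J$ is the variation of $J$. The right-hand side is a polynomial in $t$ of degree at most $2d$. With $L_i=(\Phi_i)_*\partial_t$, this means
\begin{equation}\label{eq:linearized}
L_i^q\bigl((J_i\circ\Phi_i^{-1})^3\,\eta_i\bigr)=0.
\end{equation}

\paragraph{Step 2: Leading terms.}
Suppose that no $\eta_i$ has a Taylor term of degree below $n$, where $n\le k$. Let $h_i$ be the homogeneous part of $\eta_i$ of degree $n$. Put $T_i=\partial_t+v_i(0)\cdot\nabla$. Since $J_i(0,0)=1$, equations \eqref{eq:tangent} and \eqref{eq:linearized} give $\sum_ih_i=0$ and $T_i^qh_i=0$. It follows that
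\begin{equation}\label{eq:symbol}
T_i^qh_i=0,\qquad\Bigl(\prod_{j\ne i}T_j^q\Bigr)h_i=0.
\end{equation}

The symbols of these two operators are homogeneous polynomials in $d+1$ variables, of degrees $q$ and $qN$. They are coprime because the velocities are distinct. The homogeneous solutions of \eqref{eq:symbol} are dual, degree by degree, to the quotient of the polynomial ring by the two symbols. Their dimensions therefore have generating function
\[
\frac{(1-s^q)(1-s^{qN})}{(1-s)^{d+1}}.
\]
The sum of these dimensions over $n\le k$ is the coefficient of $s^k$ in
\[
(1+\dots+s^{q-1})(1+\dots+s^{qN-1})(1-s)^{-d},
\]
which is at most $q^2N\binom{k+d-1}{d-1}$.

\paragraph{Step 3: The dimension count.}
Filter the vector space of tuples $(j^k\eta_i)_i$ by order of vanishing. By Step 2, its dimension is at most
\[
(N+1)Nq^2\binom{k+d-1}{d-1}<\frac{k+d}{d}\binom{k+d-1}{d-1}=\binom{k+d}{d}.
\]
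The last number is the dimension of the space of jets $j^k\sigma_0$. By \eqref{eq:tangent}, the projection is nowhere a submersion, so its image is null by Sard's theorem.

By Tarski--Seidenberg, this image is described by sign conditions on finitely many nonzero integer polynomials. Having empty interior, it lies in the zero set of their product. It is also a cone, since all $\sigma_i$ may be multiplied by a common scalar. Any nonzero homogeneous component of the product therefore serves as $P_N$.
\end{proof}

We call $\rho_0$ \emph{differentially generic} if, for every nonzero homogeneous integer polynomial $P$ in finitely many derivatives, $P[\rho_0]$ does not vanish identically on any nonempty open set.

\begin{lemma}[Random perturbations are generic]\label{lem:generic}
Let $\Omega$ be bounded, let $\rho_*$ be any smooth positive density on $\Omega$, and let $\varepsilon>0$. Let $(\xi_\alpha)_{\alpha\in\mathbb N_0^d}$ be independent and uniform on $[-\varepsilon,\varepsilon]$, and set
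\[
\rho_0(x)\propto\rho_*(x)\exp\Bigl(\sum_\alpha\xi_\alpha\frac{x^\alpha}{\alpha!}\Bigr).
\]
Almost surely, $P[\rho_0]\ne0$ almost everywhere for every $P$ as above. In particular, $\rho_0$ is differentially generic.
\end{lemma}

\begin{proof}
By homogeneity, the normalizing constant is irrelevant. Fix $x\in\Omega$ and $P$ of order at most $k$, and condition on the $\xi_\alpha$ with $|\alpha|>k$. The remaining coefficients are mapped diffeomorphically to the $k$-jet of the unnormalized function at $x$. This jet thus has a density, and almost surely avoids the zero set of $P$. Now apply Fubini's theorem, and use that there are countably many $P$.
\end{proof}

\subsection{Cycle consistency from synchronization}
\label{subsec:cycle}

\begin{theorem}[Generic equivalence of synchronization and cycle consistency]\label{thm:cycle}
Let $\mathcal X\subset\R^d$ be compact and convex with nonempty interior $\Omega$. Let $\rho_0$ be smooth, positive and differentially generic on $\Omega$, and let $\mu_1$ be any probability measure on $\mathcal X$. For all Lipschitz, piecewise smooth maps $f,g:\mathcal X\to\mathcal X$,
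\[
(f,g)\text{ is synchronized}\quad\Longleftrightarrow\quad f_\#\mu_0=\mu_1\ \text{ and }\ \mathcal C(f,g)=0.
\]
\end{theorem}

\begin{proof}
One direction is \eqref{eq:easy}. Assume synchronization. At the endpoints it gives $f_\#\mu_0=\mu_1$ and $g_\#\mu_1=\mu_0$.

\paragraph{Step 1: Finitely many smooth branches.}
Let $Z_f\supset\partial\mathcal X$ be a closed null subset of $\mathcal X$ outside which $f$ is smooth. Let $K_f$ be the union of $Z_f$ and the critical points of $f$ outside $Z_f$. Define $K_g$ in the same way. Both sets are compact.

The compact set $f(K_f)$ is null, by the Lipschitz property and Sard's theorem. Over a small ball around any point outside it, $f$ has finitely many smooth inverse branches, by compactness and the inverse function theorem. Hence $\mu_1$ has a smooth density $\rho_1$ outside $f(K_f)$.

For the same reasons, the set
\[
\mathcal Z=Z_f\cup g(K_g)\cup g(f(K_f))
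\]
is compact and null. Fix $x_0\in\Omega\setminus\mathcal Z$. The preimage under $g$ of a small ball $B$ around $x_0$ consists of finitely many disjoint smooth branches $y_1(B),\dots,y_N(B)$. We have $N\ge1$, since $g_\#\mu_1=\mu_0$. The part of the coupling $(g,\Id)_\#\mu_1$ lying over $B$ is
\[
\sum_{i=1}^N(\Id,y_i)_\#(\sigma_i\,dx),\qquad \sigma_i=(\rho_1\circ y_i)\,|\det Dy_i|,
\]
and each $\sigma_i$ is smooth.

\paragraph{Step 2: The forward map is one of the branches.}
Put $v_0=f-\Id$ and $v_i=y_i-\Id$. All speeds are at most $\operatorname{diam}\mathcal X$, so for a short time no particle from outside $B$ comes near $x_0$. Synchronization therefore gives
\[
\rho[\rho_0,v_0]+\sum_{i=1}^N\rho[-\sigma_i,v_i]=0
\]
near $(0,x_0)$ for $t\ge0$. All derivatives of this sum then vanish at $(0,x)$, for every $x$ near $x_0$.

Suppose that $g(f(x_0))\ne x_0$. Then $f(x),y_1(x),\dots,y_N(x)$ are pairwise distinct for $x$ near $x_0$, and so are the velocities. Proposition~\ref{prop:jets}, translated to each such $x$, gives $P_N[\rho_0]=0$ on an open set. This contradicts differential genericity.

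Thus $g\circ f=\Id$ on $\Omega\setminus\mathcal Z$, and on all of $\mathcal X$ by continuity. It follows that $f\circ g=\Id$ on $f(\mathcal X)$, which carries $\mu_1$. Hence $\mathcal C(f,g)=0$.
\end{proof}

In this compact setting, agreement at any infinite set of times in $[0,1]$ already implies synchronization. Indeed, at each frequency the Fourier transforms of $\mu_t^f$ and $\nu_t^g$ are entire functions of $t$.

\subsection{Stability under approximate synchronization}
\label{subsec:stability}

\begin{theorem}[Weighted H\"older stability]\label{thm:stability}
Let $k=2d(2d+1)^2$, and let $P_1$ be given by Proposition~\ref{prop:jets}. There is $\kappa=\kappa(d)>0$, and for each $R>0$ there is $C=C(d,R)$, with the following property. Let $\mu_0,\widetilde\mu_0$ have probability densities $\rho_0,\widetilde\rho_0$ on $\R^d$. Suppose that $\rho_0$, $\widetilde\rho_0$, $f-\Id$ and $\widetilde f-\Id$ have $C^{k+2}(\R^d)$ norm at most $R$. Then, for every $x$,
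\[
|P_1[\rho_0](x)|\;\|f(x)-\widetilde f(x)\|\le C\,\mathcal S^{\kappa},\qquad
\mathcal S:=\int_0^1W_1\bigl((F_t^f)_\#\mu_0,(F_t^{\widetilde f})_\#\widetilde\mu_0\bigr)\,dt.
\]
\end{theorem}

\begin{proof}
On the space of $k$-jets of $(\sigma_0,v_0,\sigma_1,v_1)$, consider
\[
\Lambda=|P_1(j^k\sigma_0)|\,\|v_0(0)-v_1(0)\|,\qquad
\Psi=\bigl\|j^k(\rho[\sigma_0,v_0]+\rho[\sigma_1,v_1])\bigr\|.
\]
By Proposition~\ref{prop:jets}, $\Lambda$ vanishes wherever $\Psi$ does. The \L ojasiewicz inequality gives $\Lambda\le C\Psi^{\kappa_0}$ on the closed unit ball, with $\kappa_0=\kappa_0(d)$. Both $\Lambda$ and the entries in \eqref{eq:jets} are homogeneous. So the inequality holds on every larger ball, with the same exponent and a larger constant.

It remains to bound $\Psi$ for the jets of $(\rho_0,f-\Id,-\widetilde\rho_0,\widetilde f-\Id)$ at $x$. Both interpolants are diffeomorphisms for $t$ up to some $\tau=\tau(d,R)\le1$. The difference $u$ of their densities is bounded in $C^{k+1}([0,\tau]\times\R^d)$ in terms of $d$ and $R$.

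For each space-time multi-index $\beta$ with $|\beta|\le k$, fix $\varphi_\beta\in C_c^\infty((0,1)\times\R^d)$ such that $\int\varphi_\beta\,p=\partial^\beta p(0)$ for all polynomials $p$ of degree at most $k$. For $0<\delta\le\tau$, Taylor's formula gives
\[
\delta^{|\beta|}\,\partial^\beta u(0,x)=\delta^{-d-1}\iint\varphi_\beta\Bigl(\frac t\delta,\frac{z-x}{\delta}\Bigr)u(t,z)\,dz\,dt+O(\delta^{k+1}).
\]
By Kantorovich duality, the double integral is at most $C\mathcal S/\delta$ in absolute value. Hence
\[
\Psi\le C\bigl(\delta^{-k-d-2}\mathcal S+\delta\bigr).
\]
If $0<\mathcal S\le1$, take $\delta=\tau\mathcal S^{1/(k+d+3)}$, which proves the claim with $\kappa=\kappa_0/(k+d+3)$. If $\mathcal S=0$, let $\delta\downarrow0$. If $\mathcal S>1$, the claim follows from the bounds on the norms.
\end{proof}

For a Lipschitz backward diffeomorphism $g$, take $\widetilde f=g^{-1}$ and $\widetilde\mu_0=g_\#\mu_1$. Then $\mathcal S=\int_0^1W_1(\mu_t^f,\nu_t^g)\,dt$. Under the stated norm bounds, the theorem controls the cycle residual:
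\[
|P_1[\rho_0](x)|\,\|g(f(x))-x\|\le C\operatorname{Lip}(g)\,\mathcal S^\kappa .
\]

\section{Structure of the Planar Exceptions}
\label{sec:plane}

We now show that the construction of Section~\ref{subsec:example} is the only source of ambiguity for smooth Lipschitz maps of the plane, provided the density is nowhere algebraic. This covers the Gaussian source.

\begin{theorem}[Planar classification]\label{thm:plane}
Let $\rho_0$ be smooth and positive on $\R^2$. Assume that it satisfies no nontrivial polynomial identity $P(x,\rho_0(x))=0$ on a nonempty open set.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item Let $f,\widetilde f$ be smooth and globally Lipschitz, with $\mu_t^f=\mu_t^{\widetilde f}$ for $t\in[0,1]$. Then almost every point at which $f\ne\widetilde f$ lies in an elliptic annulus. On each ellipse $\Gamma$ of this annulus both maps are affine, and $F_t^f(\Gamma)=F_t^{\widetilde f}(\Gamma)$ for small $t\ge0$.
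\item Two distinct maps as in \textnormal{(i)} exist if and only if $\mu_0$ has an elliptic annulus.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (ii) follows from (i) and Section~\ref{subsec:example}. For (i), write $v=f-\Id$, $\widetilde v=\widetilde f-\Id$ and $w=v-\widetilde v$. For small $t\ge0$, the maps $X_t=\Id+tv$ and $\widetilde X_t=\Id+t\widetilde v$ are diffeomorphisms of $\R^2$. Define $L_1,L_2$ as in the proof of Theorem~\ref{thm:main}.

\paragraph{Step 1: Closed orbits.}
The diffeomorphisms $\phi_t=\widetilde X_t^{-1}\circ X_t$ preserve $\mu_0$, and $\partial_t\phi_t|_{t=0}=w$. Hence $\operatorname{div}(\rho_0w)=0$, so $\rho_0w=\nabla^\perp h$ for a smooth function $h$. The Lipschitz field $w$ has a complete flow that preserves $\mu_0$ and $h$.

By Poincar\'e recurrence, almost every point is recurrent. At a point where $w\ne0$, the function $h$ is strictly monotone along a short transversal, so the orbit can return to that transversal only at its starting point. Almost every point with $w\ne0$ therefore lies on a periodic orbit $\Gamma$. Since $\nabla h\ne0$ on $\Gamma$, a neighborhood of $\Gamma$ is an annulus of periodic orbits, labeled by $h$.

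\paragraph{Step 2: Each orbit is preserved.}
Near $\{0\}\times\Gamma$, the fields $L_1,L_2$ are independent. Suppose that $[L_1,L_2]$ lies outside their span at some nearby point with $t>0$. Then Steps 2 and 3 of Theorem~\ref{thm:main} apply with $n=3$. The set $S$ is open, and \eqref{eq:relation} makes $\rho_0$ algebraic on it, contrary to hypothesis.

The bracket therefore lies in the span, also at $t=0$ by continuity. It annihilates $t$, so $[L_1,L_2]=\lambda(L_2-L_1)$ for a continuous function $\lambda$. Define $H$ by $H(t,X_t(x))=h(x)$. Then $L_1H=0$, and
\[
L_1(L_2H)=\lambda\,L_2H,\qquad L_2H|_{t=0}=-w\cdot\nabla h=0.
\]
Thus $L_2H=0$, which means that $h\circ\phi_t=h$ near $\Gamma$ for small $t\ge0$.

Since $\phi_t$ preserves both $h$ and the area form $\rho_0\,dx_1\wedge dx_2$, it preserves $w$ near $\Gamma$. Parametrize $\Gamma$ by $x(\theta)$, with $\theta$ proportional to the flow time of $w$ and with minimal period $2\pi$. Then
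\[
\phi_t(x(\theta))=x(\theta+\omega(t)),\qquad\omega(0)=0,\quad\omega'(0)\ne0.
\]

\paragraph{Step 3: Only one harmonic occurs.}
Let $\hat x_n,\hat v_n,\hat u_n\in\mathbb C^2$ be the Fourier coefficients of $x(\theta)$, $v(x(\theta))$ and $\widetilde v(x(\theta))$. The identity $X_t=\widetilde X_t\circ\phi_t$ reads
\begin{equation}\label{eq:fourier}
\hat x_n+t\hat v_n=e^{in\omega(t)}(\hat x_n+t\hat u_n).
\end{equation}
If $n\ge1$ and $\hat x_n\ne0$, then $e^{in\omega(t)}$ agrees with a rational function $R_n(t)$ of degree exactly one. For two such indices $n,n'$, we have $R_n^{n'}=R_{n'}^{n}$, and comparing degrees gives $n=n'$. The minimal period is $2\pi$, so this unique index is $1$. Hence $x(\theta)=c+Ee(\theta)$, and $E$ is invertible because the curve is simple.

For $n\ge2$, equation \eqref{eq:fourier} becomes $\hat v_n=e^{in\omega(t)}\hat u_n$ for all small $t>0$. This forces $\hat v_n=\hat u_n=0$. Both maps are therefore affine on $\Gamma$, and $\phi_t(\Gamma)=\Gamma$ gives $X_t(\Gamma)=\widetilde X_t(\Gamma)$.

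\paragraph{Step 4: The measure on the annulus.}
Apply Steps 2 and 3 to every nearby orbit, measuring $\theta$ from a smooth transversal. The period $T(h)$ is smooth. So are $c(h)$ and $E(h)$, being Fourier coefficients. In the coordinates given by $h$ and the flow time $s$, the identity $\rho_0w=\nabla^\perp h$ gives
\[
\rho_0\,dx=dh\,ds=\frac{T(h)}{2\pi}\,dh\,d\theta.
\]
The annulus is therefore elliptic.
\end{proof}

\section{Takeaway}
\label{sec:takeaway}

For an arc-free source and piecewise smooth maps of linear growth, straight motion removes the divergence-free ambiguity without any gradient assumption. Under the hypotheses of Corollary~\ref{cor:smooth} or Theorem~\ref{thm:cycle}, matching the forward and backward interpolants imposes exactly the same constraint as endpoint matching together with zero cycle loss. It imposes nothing more, because every invertible transport is synchronized with its inverse. An action term, as in~\cite{cyclot}, is still needed to select the Brenier pair.

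Several questions remain open. We have not proved identifiability when both maps are merely Lipschitz, or exact identifiability from finitely many times. Algebraic arcs are necessary for ambiguity, but we give a full converse only for common-covariance mixtures and in the planar setting of Theorem~\ref{thm:plane}. Finally, the weight and the exponent in Theorem~\ref{thm:stability} are not explicit, so that estimate does not yet give practical sample sizes.

\appendix

\section{Proof of Lemma~\ref{lem:words}}
\label{app:words}

\begin{proof}
Let $\mathfrak n\subset U_1+\dots+U_r$ be the Lie algebra generated by $a_1,a_2$. It is finite-dimensional, and $(\ad Z)^r=0$ on $\mathfrak n$ for every $Z\in\mathfrak n$. Consider the graded left module
\[
\mathcal M_\ell=U/(Ua_1^\ell+Ua_2^\ell),
\]
generated by the class $\mathbf 1$ of the unit. We must show that it vanishes in degrees above $C_r\ell$.

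Let $Z\in\mathfrak n$, and let $W$ be a product of $j$ elements of $\mathfrak n$. The Leibniz rule gives $(\ad Z)^iW=0$ for $i>(r-1)j$. Together with the identity
\[
Z^nW=\sum_{i=0}^n\binom ni\bigl((\ad Z)^iW\bigr)Z^{n-i},
\]
this shows that
\begin{equation}\label{eq:commute}
Z^p\mathbf 1=0\quad\Longrightarrow\quad Z^nW\mathbf 1=0\quad\text{for all }n\ge p+rj.
\end{equation}
In particular, $a_1$ and $a_2$ act locally nilpotently on $\mathcal M_\ell$. Their exponentials are thus defined, and the same binomial identity shows that $e^{s\ad a_i}Z$ acts as $e^{sa_i}Ze^{-sa_i}$ for $s\in\R$.

Call $Z\in\mathfrak n$ \emph{good} if there is an integer $c\ge1$ such that $Z^{c\ell}\mathbf 1=0$ in $\mathcal M_\ell$ for every $\ell\ge1$. The generators are good. Suppose that $Z$ is good with constant $c$. The vector $e^{-sa_i}\mathbf 1$ is a combination of the vectors $a_i^j\mathbf 1$ with $j<\ell$. By \eqref{eq:commute},
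\[
(e^{s\ad a_i}Z)^{(c+r)\ell}\,\mathbf 1=e^{sa_i}Z^{(c+r)\ell}e^{-sa_i}\mathbf 1=0,
\]
so $e^{s\ad a_i}Z$ is good as well. The span of the good elements is therefore invariant under $e^{s\ad a_i}$, and hence under $\ad a_i$. It contains $a_1$ and $a_2$, so it equals $\mathfrak n$.

Choose a basis $Z_1,\dots,Z_b$ of $\mathfrak n$ consisting of good elements, with a common constant $c$. The basis and $c$ depend only on $r$. By the spanning part of the Poincar\'e--Birkhoff--Witt theorem, $\mathcal M_\ell$ is spanned by the vectors $Z_b^{j_b}\cdots Z_1^{j_1}\mathbf 1$. By \eqref{eq:commute}, such a vector can be nonzero only if
\[
j_i<c\ell+r(j_1+\dots+j_{i-1})\qquad\text{for every }i.
\]
Induction then gives $j_1+\dots+j_b\le c\ell\,((r+1)^b-1)/r$. Each $Z_i$ has degree at most $r$, so $\mathcal M_\ell$ vanishes in degrees above $c(r+1)^b\ell$. We may take $C_r=c(r+1)^b$.
\end{proof}

\end{document}
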